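# Causal Transformers of Linear Width Beat Newton's Dependence on the Condition Number for In-Context Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Fu, Chen, Jia and Sharan proved that a Transformer of hidden dimension $O(d)$ can run one Newton iteration per layer. This solves $d$-dimensional in-context linear regression with condition number $\kappa$ to error $\epsilon$ in $O(\log\kappa+\log\log(1/\epsilon))$ layers. Their construction needs unmasked attention, and they left the causal case open. We show that a *causal* Transformer of hidden dimension $O(d)$ computes the least-squares prediction on every prefix of the prompt in
$$O\big(\log^2 d+\log\log(\kappa/\epsilon)\big)$$
layers, an exponentially better dependence on $\kappa$. The construction uses $O(\log^2 d)$ heads, or one head if $\log^2 d$ is replaced by $\log^4 d$ in the depth. It works with ReLU or softmax attention and makes no distributional assumption. With hidden dimension $O(d^{1+\delta})$, the first term drops to $\log d$. Finally, we prove that the dependence on $\kappa$ and $\epsilon$ is optimal for ReLU attention when the hidden dimension and number of heads are fixed.

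## 1 Introduction

Linear regression is the standard test case for understanding in-context learning (Garg et al., 2022). Early constructions had Transformers run gradient descent on the examples in the prompt. Fu et al. (2024) observed that trained models converge much faster than this. Their main theorem (Theorem 5.1) supports the observation: $k+8$ layers of hidden dimension $O(d)$ can compute $k$ steps of the Newton–Schulz iteration.

That theorem leaves two questions. First, its Newton layers let every example attend to every other, whereas the trained models are causally masked and predict after every example. Fu et al. outline a possible causal extension for long prompts but do not prove one. Second, Newton's method needs order $\log\kappa$ iterations before it converges quickly. This cost is unavoidable for certain attention-only models (Gatmiry et al., 2024), which suggests that it might be unavoidable in general.

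This paper addresses both questions with one construction. Under the causal mask and with hidden dimension $O(d)$, a Transformer can replace $\log\kappa$ by $\log\log\kappa$, at an additive cost polylogarithmic in $d$. Its depth does not depend on the number of examples. The guarantee includes prefixes with fewer than $d$ examples, where the target is the minimum-norm solution.

The main obstacle is memory. A matrix must be spread over many tokens, and under the mask an early token cannot see the rows held by later ones. Moreover, each prefix poses a different linear system. Our main idea is a schedule for block Gaussian elimination in which the tokens *following* a block invert it. The resulting delay is halved repeatedly until every token has the answer for its own prefix.

Like the theorem of Fu et al., ours is a statement about expressivity in exact real arithmetic. It does not describe what training finds.

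## 2 Related Work

**Second-order methods in Transformers.** Giannou et al. (2023) implemented Newton's iteration with looped Transformers, and Fu et al. (2024) reduced the cost to one layer per iteration. Giannou et al. (2024) use $k+3$ linear attention layers for $k$ iterations. Vladymyrov et al. (2024) and Lutz et al. (2025) obtain the rate $O(\log\kappa+\log\log(1/\epsilon))$ from related updates found in trained models. All of these let the examples attend to one another in both directions.

**Is depth $\log\kappa$ necessary?** Gatmiry et al. (2024) give an $\Omega(\log\kappa)$ lower bound for stacks of linear or ReLU attention layers. Their model has no MLP layers or positional vectors. We use both, so the results are consistent.

**Regression under a causal mask.** The closest causal result is due to Guo et al. (2024). They compute ridge regression at every token with hidden dimension $O(d)$ and depth $O(\kappa\log(1/\epsilon))$. We borrow their use of positional features to route attention. Akyürek et al. (2023) implement a Sherman–Morrison update with hidden dimension $O(d^2)$. Merrill and Sabharwal (2025, Lemma 1) simulate unmasked attention by giving each layer a fresh block of padding tokens. Lemma A.3 adapts their idea, with the examples themselves serving as workspace.

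**Parallel linear algebra.** Our inversion subroutine is built from classical ideas: inversion through traces of powers (Csanky, 1976), reduction to a Hankel or Toeplitz system through Krylov matrices (Kaltofen and Pan, 1991; Eberly et al., 2007), and displacement rank (Kailath et al., 1979). We prove the deterministic, division-free version that we need. We also use quasi-definite systems (Vanderbei, 1995) and Goldschmidt's (1964) division. Our delayed schedule is in the spirit of background rebuilding in data structures (Overmars and van Leeuwen, 1981). The new component is Proposition A.5, which solves all prefix systems causally in linear width and polylogarithmic depth.

## 3 Problem Setup

A prompt is a sequence $x_1,y_1,\dots,x_n,y_n,x_{n+1}$ with $x_i\in\mathbb R^d$ and $y_i\in\mathbb R$. It occupies positions $1,\dots,2n+1$. Let $X_t$ have rows $x_1^\top,\dots,x_t^\top$, let $\mathbf y_t=(y_1,\dots,y_t)^\top$, and let $S_t=X_t^\top X_t$. All norms are Euclidean or spectral.

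A prompt is **normalized** if $\|S_{n+1}\|\le1$ and $\|\mathbf y_n\|\le1$. This fixes the scale, which Newton's method also needs for its initialization. A prefix $t$ is **$\kappa$-conditioned** if every nonzero eigenvalue of $S_t$ is at least $1/\kappa$.

### 3.1 Standard Methods for Linear Regression

**Ordinary least squares.** Our target after $t$ examples is the minimum-norm prediction
$$\hat y^{\rm OLS}_{t+1}=x_{t+1}^\top S_t^\dagger X_t^\top\mathbf y_t.$$

**Ridge regression.** For $\lambda>0$, put $\hat y^\lambda_{t+1}=x_{t+1}^\top(S_t+\lambda I)^{-1}X_t^\top\mathbf y_t$. Each singular value $\sigma>0$ of $X_t$ satisfies $|\sigma/(\sigma^2+\lambda)-1/\sigma|\le\lambda/\sigma^3$. Hence, on a $\kappa$-conditioned prefix of a normalized prompt,
$$|\hat y^\lambda_{t+1}-\hat y^{\rm OLS}_{t+1}|\le\lambda\kappa^{3/2}.\tag{1}$$

**Newton's method.** The iteration $M\leftarrow2M-MS_tM$, started at a suitable multiple of $S_t$, approximates $S_t^\dagger$ in $O(\log\kappa+\log\log(1/\epsilon))$ steps.

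### 3.2 Linear Regression with Causal Transformers

**Definition 3.1 (Causal attention layer).** A layer with $H$ heads maps hidden states $h_p\in\mathbb R^D$ to
$$h_p+\sum_{i=1}^H\sum_{j\le p}a^i_{pj}V_ih_j,$$
where the weights are determined by the scores $\langle Q_ih_p,K_ih_j\rangle$ and $Q_i,K_i,V_i\in\mathbb R^{D\times D}$. For *ReLU attention*, $a^i_{pj}=\frac1p\mathrm{ReLU}(\langle Q_ih_p,K_ih_j\rangle)$. For *softmax attention*, the weights are the softmax of the scores over $j\le p$, and the prompt begins with one blank start token at position $0$.

**Definition 3.2 (Causal Transformer).** The initial state at each position is the zero-padded token plus a positional vector that does not depend on the data. Each of the $L$ layers applies causal attention and then an MLP $h\mapsto h+W_2\mathrm{ReLU}(W_1h)$, with $W_1,W_2\in\mathbb R^{D\times D}$. The prediction $\hat y^{\rm TF}_{t+1}$ is a fixed affine function of the final state at position $2t+1$.

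## 4 Theoretical Results

Newton's method inverts a matrix by polynomial approximation, so it needs higher degree as the matrix becomes worse conditioned. An inverse is also a *ratio* of polynomials whose degrees depend only on the dimension. If a Transformer computes the numerator and denominator, conditioning affects only one scalar division. The next theorem shows that this can be done for all prefixes at once.

**Theorem 4.1.** *Let $d\ge2$, $n\ge1$, $\kappa\ge4$ and $0<\epsilon\le1/4$. For either ReLU or softmax attention, there is a causal Transformer such that*
$$|\hat y^{\rm TF}_{t+1}-\hat y^{\rm OLS}_{t+1}|\le\epsilon\tag{2}$$
*for every normalized prompt and every $\kappa$-conditioned prefix $t\le n$. It can be chosen with either of the following sizes.*

*(a) Hidden dimension $O(d)$, any prescribed number $H\ge1$ of heads, and depth*
$$O\Big(\log^2d+\frac{\log^4d}{H}+\log\log\frac\kappa\epsilon\Big).$$

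*(b) For any fixed $\delta>0$, hidden dimension $O(d^{1+\delta})$, $O(d^\delta)$ heads, and depth $O(\log d+\log\log(\kappa/\epsilon))$.*

*The constants are absolute in (a) and depend only on $\delta$ in (b).*

The guarantee at one prefix does not require the other prefixes to be well conditioned. The table compares the bounds.

| Construction | Causal | Hidden dimension | Depth |
|---|---|---|---|
| Fu et al. (2024) | no | $O(d)$ | $O(\log\kappa+\log\log\frac1\epsilon)$ |
| Guo et al. (2024), ridge | yes | $O(d)$ | $O(\kappa\log\frac1\epsilon)$ |
| Theorem 4.1(a), one head | yes | $O(d)$ | $O(\log^4d+\log\log\frac\kappa\epsilon)$ |
| Theorem 4.1(a), $\lceil\log^2d\rceil$ heads | yes | $O(d)$ | $O(\log^2d+\log\log\frac\kappa\epsilon)$ |
| Theorem 4.1(b) | yes | $O(d^{1+\delta})$ | $O(\log d+\log\log\frac\kappa\epsilon)$ |

With $L$ layers, Newton's method handles $\kappa=2^{\Theta(L)}$. Once $L$ exceeds a constant multiple of $\log^2d$, part (a) handles $\kappa=2^{2^{\Omega(L)}}$. For ReLU attention with fixed $D$ and $H$, this is the best possible order.

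**Theorem 4.2.** *For all $D$ and $H$ there is a constant $C$ with the following property. If $\kappa\ge4$, $0<\epsilon\le1/4$, and an $L$-layer causal Transformer with ReLU attention, hidden dimension $D$ and $H$ heads satisfies the guarantee (2), then*
$$\ln\kappa\cdot\ln(1/\epsilon)\le2^{C(L+1)}.$$
*In particular, $L+1=\Omega_{D,H}(\log\log(\kappa/\epsilon))$.*

Both theorems are proved in Appendix A.

### 4.1 Proof Sketch for Theorem 4.1

**Every prefix is a step of Gaussian elimination.** We cover the prompt by overlapping windows of $2d$ examples. Each window defines a symmetric matrix with $3d$ rows, of which $d$ summarize the earlier history. Eliminating all rows before the row of $x_{t+1}$ yields $(S_t+\lambda I)^{-1}x_{t+1}$.

**Later tokens can invert an earlier block.** A $k\times k$ matrix can be inverted, up to a known scalar, with $O(\log k)$ matrix products. We give each product its own group of later tokens, so that all information flows forward. If $O(k)$ tokens are available, each must hold $O(\log k)$ rows. This fits in width $O(d)$ when $k=O(d/\log d)$.

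**The delay can be halved repeatedly.** We first eliminate $O(\log d)$ blocks of size about $d/\log d$, one after another. Each token is then left with a short stretch of rows that have not been eliminated. We process these stretches in parallel with blocks half as large, and repeat. After $O(\log d)$ halvings, no rows remain.

**One division finishes the computation.** Each token now holds a positive scalar $c$ and $c$ times its ridge prediction. ReLU units perform a binary search on the exponent of $c$, after which a scalar iteration converges quadratically. Only this stage has depth depending on $\kappa$ or $\epsilon$.

## 5 Conclusion and Discussion

Causal Transformers of linear width can solve least squares on all prefixes in depth polylogarithmic in the dimension and doubly logarithmic in the condition number and inverse error. Thus $\log\kappa$ is not an inherent depth requirement of the architecture, even under the mask.

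The result has limits. It approximates the limit of Newton's iterates without reproducing the iterates. When $\log\kappa$ is small compared with $\log^2d$, the unmasked Newton construction can still be shallower than part (a). Part (b) closes this gap for $\kappa\ge d^{\Omega(1)}$, at slightly larger width. Our weights and intermediate values also have a very large dynamic range, and we make no claim about floating-point stability. It remains open whether $\log^2d$ can be reduced to $\log d$ at width $O(d)$.

## Appendix A Detailed Proofs for Section 4

Throughout, $\mathbf e_i$ denotes a standard basis vector, and $(a,b]$ denotes an interval of integers.

### A.1 Helper Results

We describe the construction as a **causal program**. Each position has a state in $\mathbb R^w$, initially its zero-padded token. We call $w$ the *width*. A *label* is an integer-valued function of the position, fixed independently of the data. A program is a sequence of rounds of two kinds.

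- A **local round** replaces every state by the same function of that state and the labels. The function is a ReLU network with one hidden layer of $O(w)$ units.
- A **gather round** performs several gathers. A *gather* adds
$$\sum_{j\le p:\ g'(j)=g(p)}\langle q_p,k_j\rangle\,v_j\tag{3}$$
to the state at each position $p$. Here $g,g'$ are labels, and $q,k,v\in\mathbb R^w$ are affine functions of the states at the start of the round.

Each of the following operations takes $O(1)$ rounds, gathers and labels.

1. *Copy a vector to $p$ from a prescribed position $\nu(p)\le p$.* Use scalar $q=k=1$, $g=\nu$ and $g'(j)=j$.
2. *Form $\langle q,k\rangle v$ within one position.* Use $g(p)=g'(p)=p$.
3. *Form $\mathbf e_{\ell(p)}$ from a label $\ell$.* Its $i$-th entry is $\mathrm{ReLU}(\ell-i+1)-2\mathrm{ReLU}(\ell-i)+\mathrm{ReLU}(\ell-i-1)$.
4. *Restrict an update to a prescribed set of positions.* Compute the increment in spare coordinates, and add it by a copy whose labels match only on that set.

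By relabeling, a program for consecutive positions can run on any subsequence of positions. It can also run on many disjoint subsequences simultaneously, by giving them disjoint label values in (3).

**Lemma A.1 (Compilation).** *Consider a causal program of width $w$ with $R$ rounds, $G$ gathers and $\Lambda$ labels in total. For any $H\ge1$ and any compact set of prompts, it is implemented by a causal Transformer with $H$ heads, hidden dimension $O(w+\Lambda)$ and depth $O(R+G/H)$. The implementation is exact for ReLU attention and has any prescribed uniform accuracy for softmax attention.*

*Proof.* The hidden state contains the program state and a scratch vector in $\mathbb R^w$. It also has read-only positional coordinates holding $1$, $p$, $p^2$, the labels and their squares. A local round is one MLP, since $z=\mathrm{ReLU}(z)-\mathrm{ReLU}(-z)$ lets it cancel the skip connection.

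For ReLU attention, implement a gather by two heads with scores
$$\pm\langle q_p,k_j\rangle-B\,(g(p)-g'(j))^2$$
and values $\pm v_j$. These scores are bilinear in the hidden states. By compactness, we can take $B$ larger than $(2n+1)^2$ and every $|\langle q_p,k_j\rangle|$. The two heads then add $1/p$ times (3) to the scratch vector. We process the heads of a round $H$ at a time, leaving the program state unchanged. One further head, with score $p^2-B(p-j)^2$, adds $p$ times the scratch vector to the state. Its MLP erases the scratch vector.

For softmax attention, give the start token a flag coordinate and set all its other coordinates to zero, including the constant coordinate. Its value vector is then always zero. Use the score
$$\eta\langle q_p,k_j\rangle-B(g(p)-g'(j))^2$$
for $j\ge1$, the score $\beta$ for $j=0$, and values $\exp(\beta)v_j/\eta$. Subtract a second head that is identical except that its score omits $\eta\langle q_p,k_j\rangle$. As $B,\beta\to\infty$, the difference tends to
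$$\sum_{1\le j\le p:\ g'(j)=g(p)}\frac{\exp(\eta\langle q_p,k_j\rangle)-1}{\eta}\,v_j,$$
which tends to (3) as $\eta\to0$. Both limits are uniform on bounded sets of states. At the end of the round, an MLP adds the scratch vector to the state and erases it. The labels stay exact and all rounds are continuous, so the finite composition can be approximated uniformly. ∎

A **matrix program** has $O(1)$ registers, each a $k\times k$ matrix. One step writes a fixed matrix, a fixed linear combination of registers, or a product $U^\top V$ of registers. Transposes and ordinary products take $O(1)$ steps. Vectors and scalars are stored by padding with zeros.

**Lemma A.2 (Inversion without division).** *For $k\ge1$ and $\chi\ge1$, there is a matrix program with $O(\log 2k)$ steps and the following property. Let $C$ be symmetric with $\|C\|,\|C^{-1}\|\le\chi$, and let $c>0$. On input $M=cC$, the program outputs a scalar $\varphi>0$ and the matrix $\varphi M^{-1}$, where*
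$$|\ln\varphi|\le4k^2|\ln c|+O(k^3\ln(2k\chi)).\tag{4}$$

*Proof.* Index coordinates by $0,\dots,k-1$, and write $\mathbf e_*=\mathbf e_{k-1}$. Let $Z$ be the shift with $Z\mathbf e_i=\mathbf e_{i+1}$ and $Z\mathbf e_*=0$. Let $J$ reverse the coordinates. Define
$$\mathcal S(A,X,B)=\sum_{i=0}^{k-1}A^iXB^i,\qquad \mathcal K(A,v)=[v,Av,\dots,A^{k-1}v]=\mathcal S(A,v\mathbf e_0^\top,Z^\top).$$
Both take $O(\log2k)$ steps. Indeed, from $A^l$, $B^l$ and the sum of the first $l$ terms, we obtain the same data for $2l$ or $l+1$ in $O(1)$ steps. The program uses $O(1)$ such calls.

**Step 1: Reduction to a Toeplitz matrix.** Put
$$\gamma=4k\chi^2,\qquad E=\mathrm{diag}(1,\gamma,\dots,\gamma^{k-1}),\qquad B=EM^2E,\qquad K=\mathcal K(B,\mathbf 1).$$
We show that $K$ is invertible. By homogeneity, assume $c=1$. Then $\chi^{-2}E^2\preceq B\preceq\chi^2E^2$, so the increasing eigenvalues of $B$ satisfy
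$$\chi^{-2}\gamma^{2i}\le\beta_i\le\chi^2\gamma^{2i}.$$
In particular, $1\le\beta_j-\beta_i\le\gamma^{2k}$ for $j>i$. A unit eigenvector $u$ for $\beta_i$ satisfies
$$\chi^{-2}\gamma^{2j}u_j^2\le u^\top Bu\le\chi^2\gamma^{2i},\qquad
\chi^{-2}\gamma^{-2j}u_j^2\le u^\top B^{-1}u\le\chi^2\gamma^{-2i}.$$
Hence $|u_j|\le\chi^2\gamma^{-|i-j|}\le1/(4k)$ for $j\ne i$. It follows that $|u_i|\ge3/4$ and $1/2\le|\mathbf 1^\top u|\le\sqrt k$. In an orthonormal eigenbasis $u^{(0)},\dots,u^{(k-1)}$, the Vandermonde formula gives
$$|\det K|=\prod_i|\mathbf 1^\top u^{(i)}|\prod_{i<j}(\beta_j-\beta_i)>0.$$

The $(i,j)$ entry of $K^\top BK$ is $\mathbf 1^\top B^{i+j+1}\mathbf 1$. Therefore $T=JK^\top BK$ is an invertible Toeplitz matrix. Set
$$\varphi=(\det T)^2=(\det K)^4(\det B)^2.$$
For $c=1$, the bounds above give $|\ln\varphi|=O(k^3\ln\gamma)$. Since $\varphi$ is homogeneous of degree $4k(k-1)+4k=4k^2$ in $c$, (4) follows. Moreover,
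$$\varphi M^{-1}=MEK\,(\varphi T^{-1})\,JK^\top E.$$
It remains to compute $\varphi$ and $\varphi T^{-1}$.

**Step 2: Traces of powers.** Because $T$ is Toeplitz, $\Delta=ZT-TZ$ vanishes outside its first row and last column. Thus $\Delta=u_1v_1^\top+u_2v_2^\top$, where
$$u_1=\mathbf e_0,\quad v_1=\Delta^\top\mathbf e_0,\quad u_2=(I-\mathbf e_0\mathbf e_0^\top)\Delta\mathbf e_*,\quad v_2=\mathbf e_*.$$
Define $W$ by $W\mathbf e_0=0$ and $W\mathbf e_i=i\,\mathbf e_{i-1}$. Then $WZ-ZW=I-k\mathbf e_*\mathbf e_*^\top$. Also, $ZT^{l+1}-T^{l+1}Z=\sum_{i+j=l}T^i\Delta T^j$. Together these give
$$\operatorname{tr}T^{l+1}=k\,\mathbf e_*^\top T^{l+1}\mathbf e_*+\sum_{\mu=1}^2\sum_{i+j=l}v_\mu^\top T^jWT^iu_\mu.$$
Let $P=\sum_\mu\mathcal K(T^\top,v_\mu)^\top W\mathcal K(T,u_\mu)$. For $l<k$, the last term is $\sum_{i+j=l}P_{ji}$. We can therefore compute
$$\tau:=(\operatorname{tr}T,\dots,\operatorname{tr}T^k)^\top=k\,\mathcal K(T,T\mathbf e_*)^\top\mathbf e_*+\mathcal S(Z,P,Z)\mathbf e_0.$$

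**Step 3: The characteristic polynomial.** Write $\det(zI-T)=z^k+\alpha_1z^{k-1}+\dots+\alpha_k$ and $\alpha=(\alpha_1,\dots,\alpha_k)^\top$. Newton's identities say that $(\Omega+\Xi)\alpha=-\tau$, where $\Omega=\mathrm{diag}(1,\dots,k)$ and $\Xi=\mathcal K(Z,Z\tau)$. Since $\Xi$ is strictly lower triangular,
$$\alpha=-\mathcal S(-\Omega^{-1}\Xi,I,I)\,\Omega^{-1}\tau.$$
This also gives $\varphi=\alpha_k^2$.

**Step 4: The inverse.** By Cayley–Hamilton,
$$U:=T^{k-1}+\alpha_1T^{k-2}+\dots+\alpha_{k-1}I=-\alpha_kT^{-1}.$$
For any vector $v$, we can compute $Uv=\mathcal K(T,v)J(\mathbf e_0+Z\alpha)$, and similarly $U^\top v$. Put $V=\varphi T^{-1}$. We can then compute both
$$V\mathbf e_0=-\alpha_kU\mathbf e_0\qquad\text{and}\qquad VZ-ZV=U\Delta U=\sum_\mu(Uu_\mu)(U^\top v_\mu)^\top.$$
Using $I=\mathbf e_0\mathbf e_0^\top+ZZ^\top$, we have
$$V=V\mathbf e_0\mathbf e_0^\top+U\Delta UZ^\top+ZVZ^\top.$$
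Iterating this identity and using $Z^k=0$ gives $V=\mathcal S(Z,\ V\mathbf e_0\mathbf e_0^\top+U\Delta UZ^\top,\ Z^\top)$. ∎

**Lemma A.3 (Later positions as workspace).** *Consider an $s$-step matrix program on $k\times k$ matrices. Suppose its input rows are stored at prescribed positions $\le a$, at most two per position. For any $m\ge1$, there is $r=O(1+ks/m)$ such that a causal program leaves the output rows in $(a,a+m]$, at most $r$ per position for each output register. It has width $O(rk)$, $O(s)$ rounds, and $O(r^2)$ gathers and labels per round.*

*Proof.* If $m\ge s+1$, choose consecutive groups $0,\dots,s$ in $(a,a+m]$, each of $\lfloor m/(s+1)\rfloor$ positions. Otherwise, let every group be the single position $a+1$. Distribute $k$ slots over each group, at most $r$ per position. Slot $i$ holds $\mathbf e_i$ and row $i$ of every register. Unused slots hold zeros.

Copy the input to group $0$ with $O(r)$ gathers. Group $l$ performs step $l$ by reading group $l-1$, all of which it can see. Row $i$ of $U^\top V$ is
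$$\sum_j\langle\mathbf e_i,U_j\rangle V_j,$$
where $U_j,V_j$ are rows. This takes one gather for each pair of a slot in the reading position and a slot in the source position, so at most $r^2$ gathers. Registers are carried forward as $I^\top V$. Linear combinations and fixed matrices are computed locally. ∎

**Lemma A.4 (Scalar division).** *Let $\Theta\ge2$ and $0<\eta\le1/4$. Suppose a position holds $z\in\mathbb R$ and $c>0$ with $|\ln c|\le\Theta$. A causal program of constant width computes $z/c$ to relative error $\eta$, using $O(1)$ labels and $O(\log\Theta+\log\log(1/\eta))$ rounds and gathers.*

*Proof.* We repeatedly multiply $c$ and $z$ by a common factor until $c$ is close to $1$. After multiplying by $\exp(-\Theta)$, we have $c\in[1/\omega,1]$ with $\omega=\exp(2\Theta)$.

While $\omega>8$, let $f(c)$ equal $\sqrt\omega$ for $c\le1/\sqrt\omega$, equal $1$ for $c\ge2/\sqrt\omega$, and be linear in between. This is a local operation. On each of the three ranges, $cf(c)\in[1/\sqrt\omega,2]$. Multiplying by $f(c)/2$ therefore replaces $\omega$ by $2\sqrt\omega$, which halves $\ln(\omega/4)$. After $O(\log\Theta)$ repetitions, $c\in[1/8,1]$.

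Now multiply repeatedly by $2-c$. Each repetition squares $1-c$. After $O(\log\log(1/\eta))$ repetitions, $|1-c|\le\eta$, and we output $z$. ∎

### A.2 Gaussian Elimination under a Causal Mask

Let $A\in\mathbb R^{N\times N}$ be symmetric with invertible leading principal submatrices, and let $F\in\mathbb R^{N\times d}$. Eliminating the first $a$ rows leaves
$$A^{(a)}=A_{>a,>a}-A_{>a,\le a}A_{\le a,\le a}^{-1}A_{\le a,>a},\qquad
F^{(a)}=F_{>a}-A_{>a,\le a}A_{\le a,\le a}^{-1}F_{\le a}.$$
We keep the original row and column indices. Elimination can be performed in stages. If $I=(a,a']$ and $C=A^{(a)}_{II}$, then for $i,j>a'$,
$$A^{(a')}_{ij}=A^{(a)}_{ij}-A^{(a)}_{iI}C^{-1}A^{(a)}_{Ij},\qquad
F^{(a')}_i=F^{(a)}_i-A^{(a)}_{iI}C^{-1}F^{(a)}_I.\tag{5}$$

**Proposition A.5 (Causal elimination).** *Fix $N\le3d$ and $\Gamma\ge2$. Suppose $\|A\|\le\Gamma$ and every leading principal submatrix of $A$ has an inverse of norm at most $\Gamma$. Suppose position $i$ holds $A_{i1},\dots,A_{ii}$ and $F_i$. A causal program, independent of $A$ and $F$, leaves at each position $i$ a scalar $c_i>0$ and the vector $c_iF^{(i-1)}_i$. It takes $O(R)$ rounds and satisfies*
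$$|\ln c_i|\le2^{O(R)}\ln\Gamma,\tag{6}$$
*with either of the following choices.*

*(a) $R=\log^2d$, width $O(d)$, and $O(\log^2d)$ gathers and labels per round.*

*(b) For fixed $\delta>0$: $R=\log d$, width $O(d^{1+\delta})$, and $O(d^\delta)$ gathers and labels per round.*

*Proof.* To avoid boundary cases, extend $A$ by an identity block and $F$ by zero rows. The added positions cannot affect earlier ones, so they need not exist. All matrices below have size $d^{O(1)}$, so Lemma A.2 takes $s=O(\log d)$ steps.

**Checkpoints.** A *checkpoint* $(a,m,\ell)$, with $\ell\ge2m$, consists of a scalar $c>0$ and the records
$$\mathbf r_i=c\,\Big(1,\ (A^{(a)}_{ij})_{a<j\le i},\ F^{(a)}_i\Big),\qquad i\in(a,a+\ell].$$
The middle component is padded with zeros to length $\ell$. Record $\mathbf r_i$ is stored at position $i+m$ if $i\le a+m$, and at position $i$ otherwise. We call $m$ the *delay*. A checkpoint places at most two records at each position, and none in $(a,a+m]$.

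The input, which we retain throughout, supplies the checkpoints $(0,0,\ell)$ with $c=1$. Our goal is to produce $(i-1,0,1)$ for every $i$.

**Advancing a checkpoint.** Given $(a,m,\ell)$, we construct $(a',m',\ell')$ whenever
$$a'>a,\qquad a'\ge a+2m,\qquad a'+\ell'\le a+\ell,\qquad m'\ge1.\tag{7}$$
Let $I=(a,a']$, $k=a'-a$ and $C=A^{(a)}_{II}$. We have $\|C\|\le\Gamma+\Gamma^3$. Also, $C^{-1}$ is the trailing block of $A_{\le a',\le a'}^{-1}$, so $\|C^{-1}\|\le\Gamma$. Thus Lemma A.2 applies with $\chi=2\Gamma^3$.

Because $a'\ge a+2m$, all records indexed by $I$ lie at positions $\le a'$. They contain the lower triangle of $cC$. Halve the diagonal entries in a copy of these rows, using operations 2 and 3. Adding the resulting matrix to its transpose gives $cC$. By Lemmas A.2 and A.3, the positions $(a',a'+m']$ can therefore compute
$$\varphi\quad\text{and}\quad Y=\varphi\,(cC)^{-1},$$
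with at most $r=O(1+ks/m')$ rows per position.

Now take $i\in(a',a'+\ell']$. Its old record lies at position $i$, since $i>a+m$. If $i\le a'+m'$, copy that record to position $i+m'$. Each old record is now available where the new record must be stored. All these positions exceed $a'+m'$, so they can see $Y$ and $\varphi$.

Let $\rho_i=cA^{(a)}_{iI}$, which is part of $\mathbf r_i$. Copy $\varphi$, and compute $\rho_iY=\sum_{j\in I}\langle\rho_i,\mathbf e_j\rangle Y_j$ with $O(r)$ gathers. Set $c'=c\varphi$. By (5) and symmetry,
$$c'A^{(a')}_{ij}=\varphi\cdot cA^{(a)}_{ij}-\langle\rho_iY,\rho_j\rangle,\qquad
c'F^{(a')}_i=\varphi\cdot cF^{(a)}_i-\sum_{j\in I}\langle\rho_iY,\mathbf e_j\rangle\,cF^{(a)}_j.$$
The second correction takes $O(1)$ gathers from the records indexed by $I$. For the first, we gather the vector
$$\sum_{a'<j\le i}\langle\rho_iY,\rho_j\rangle\,\mathbf e_j.$$
If $i>a'+m'$, position $i$ reads $\rho_j$ from position $j$. If $i\le a'+m'$, position $i+m'$ reads it from the copy at $j+m'$. In both cases the causal mask imposes exactly $j\le i$.

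This completes the advance. It uses only positions in $(a,a+\ell]$, and it costs
$$O(s)\text{ rounds},\qquad O(r^2)\text{ gathers and labels per round},\qquad\text{width }O(rk+\ell+d).\tag{8}$$
We can also produce $(a',0,1)$ under the first three conditions of (7). Apply Lemma A.3 with the single workspace position $a'+1$, and evaluate the new record at that same position.

**Reducing the delay.** Fix an integer $b\ge2$ and a power $m_0$ of $b$. For $m=m_0,m_0/b,\dots,1$, define *level $m$* to consist of $(0,0,8m)$ and the checkpoints $(a,m,8m)$ for all positive multiples $a<N$ of $2m$. Each position lies in at most four of their ranges. We store a level in four blocks of coordinates, chosen by $a/(2m)\bmod4$.

Suppose level $m>1$ is available, and let $m'=m/b$. For each positive multiple $a'<N$ of $2m'$, choose a parent $a$ as follows.

- If $a'<4m$, take $a=0$.
- Otherwise, take the multiple $a$ of $2m$ with $2m\le a'-a<4m$.

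The parent has delay $0$ in the first case and $m$ in the second. In both cases $a'+8m'\le a+8m$. So (7) holds, and we can advance to $(a',m',8m')$ with $k<4m$ and $r=O(bs)$.

Group the indices $a'\ge4m$ by their residue modulo $8m$, and give each smaller index its own class. There are $O(b)$ classes. Within a class, the advances are translates of one another on disjoint intervals $(a,a+8m]$, so one program performs them all. We run the classes simultaneously in separate coordinates, and then erase level $m$ and the workspace. By (8), passing to the next level costs
$$O(s)\text{ rounds},\qquad O(b^3s^2)\text{ gathers and labels per round},\qquad\text{width }O(b^2sm+bd).\tag{9}$$

From level $1$, the same parent rule produces $(a',0,1)$ for all $1\le a'<N$, using $O(1)$ classes and $k\le3$. Position $1$ already holds its answer.

**Parameters for (a).** Take $b=2$, and let $m_0$ be the largest power of two at most $d/\log_2d$. To create level $m_0$, start from the input and advance successively to $a=2m_0,4m_0,\dots$, while $a<N$. Use delay $m_0$, and let every checkpoint extend to index $N+8m_0$. Keep a copy of the first $8m_0$ records of each checkpoint, and discard the rest after the next advance.

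There are $O(N/m_0)=O(\log d)$ such advances. Each has $k=2m_0$ and $r=O(s)$, so its width is $O(sm_0+d)=O(d)$. They are followed by $O(\log d)$ changes of level. Equations (8) and (9) give the costs in (a).

**Parameters for (b).** Take $b=\lceil d^{\delta/4}\rceil$, and let $m_0$ be the least power of $b$ that is at least $N$. Level $m_0$ consists of the input alone, and there are $O_\delta(1)$ levels. Since $m_0\le bN$, (9) gives width $O(b^3d\log d)=O(d^{1+\delta})$. It also gives $O(b^3\log^2d)=O(d^\delta)$ gathers and labels per round.

**Size of the scalars.** By (4), each advance multiplies $|\ln c|+\ln\Gamma$ by at most $d^{O(1)}$. Each output is reached from the input through $O(\log d)$ advances in (a), and through $O_\delta(1)$ advances in (b). This proves (6). ∎

### A.3 Proof of Theorem 4.1

Set $\lambda=\epsilon/(4\kappa^{3/2})$, $\Gamma=3/\lambda$ and $g_t=(S_t+\lambda I)^{-1}x_{t+1}$. We first compute, at each token $x_{t+1}$, a scalar $c>0$ and the vector $cg_t$. By causality, we may imagine the prompt extended with zero tokens.

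**Transformers handle the prefixes $t<d$.** On the tokens $x_1,\dots,x_d$, take
$$A=\lambda I+X_dX_d^\top,\qquad F=X_d/\lambda.$$
Token $x_i$ obtains its part of $A$ as $\lambda\mathbf e_i+\sum_{j\le i}\langle x_i,x_j\rangle\mathbf e_j$. Since $\lambda I\preceq A\preceq2I$, Proposition A.5 applies. By the Woodbury identity,
$$F^{(t)}_{t+1}=\lambda^{-1}x_{t+1}^\top\big(I-X_t^\top(\lambda I+X_tX_t^\top)^{-1}X_t\big)=g_t^\top.$$

**Transformers handle the prefixes $t\ge d$.** For $a\in\{0,d,2d,\dots\}$, let *window $a$* consist of the $3d$ tokens $x_{a+1},\dots,x_{a+2d}$ and $y_{a+1},\dots,y_{a+d}$. It serves the prefixes $a+d\le t<a+2d$. Let $\widetilde X$ have rows $x_{a+1}^\top,\dots,x_{a+2d}^\top$, and put
$$A=\begin{pmatrix}S_a+\lambda I&\widetilde X^\top\\ \widetilde X&-I\end{pmatrix},\qquad F=\begin{pmatrix}-I\\0\end{pmatrix}.$$
Assign the $i$-th of the first $d$ rows to token $y_{a+i}$, and each remaining row to its own $x$-token. Reorder the rows and columns of $A$, and the rows of $F$, to follow the order of these tokens in the prompt.

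We have $\|A\|\le3$. Up to reordering, every principal submatrix has the form
$$A'=\begin{pmatrix}M&C^\top\\C&-I\end{pmatrix},\qquad M\succeq\lambda I.$$
For $z=(z_1,z_2)$,
$$\langle(z_1,-z_2),A'z\rangle=z_1^\top Mz_1+\|z_2\|^2\ge\lambda\|z\|^2.$$
Thus $\|A'z\|\ge\lambda\|z\|$, and the norm hypotheses of Proposition A.5 hold.

Next we build the rows. At an $x$-token in the window, let $u_p$ be its input and let $v_p=0$. At $y_{a+i}$, let $u_p=0$ and $v_p=\mathbf e_i$. The vector $S_av_p=\sum_{j\le a}\langle v_p,x_j\rangle x_j$ is a gather over all $x$-tokens minus a gather over the window's $x$-tokens. For positions $j\le p$ in the window,
$$A_{pj}=\langle(S_a+\lambda I)v_p+u_p,\ v_j\rangle+\langle v_p,u_j\rangle-\mathbb 1[p=j\text{ is an }x\text{-token}].$$
So $O(1)$ further gathers, with basis vectors as values, give each token its row up to the diagonal. Its row of $F$ is $-v_p^\top$.

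Suppose $a+d\le t<a+2d$, and let $i$ be the row assigned to $x_{t+1}$. The preceding rows are the $d$ rows assigned to $y$-tokens and the rows of $x_{a+1},\dots,x_t$. Let $X'$ be the data matrix of these examples. In block order, the vector $(g,z)=A_{<i,<i}^{-1}A_{<i,i}$ solves
$$(S_a+\lambda I)g+X'^\top z=x_{t+1},\qquad X'g-z=0.$$
Hence $g=g_t$, and
$$F^{(i-1)}_i=0-(g,z)^\top F_{<i}=g_t^\top.$$

The windows with $a/d$ even are disjoint, as are those with $a/d$ odd. Together with the initial prefixes, three runs of Proposition A.5 therefore serve every $t$, whatever the value of $n$.

**Transformers make the predictions.** Copy each $x_j$ to the token $y_j$. One gather over the $y$-tokens gives the token $x_{t+1}$ the value
$$\sum_{j\le t}\langle cg_t,x_j\rangle y_j=c\,\hat y^\lambda_{t+1}.$$
Apply Lemma A.4 with $\eta=\epsilon\lambda/4$ and $\Theta=2^{O(R)}\ln\Gamma$ from (6). Since $|\hat y^\lambda_{t+1}|\le1/\lambda$, the result is within $\epsilon/4$ of $\hat y^\lambda_{t+1}$. On a $\kappa$-conditioned prefix, (1) adds at most $\epsilon/4$. The normalized prompts form a compact set, so Lemma A.1 compiles the program with additional error at most $\epsilon/2$. This proves (2).

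**Counting layers and hidden dimensions.** The division takes
$$O\big(\log\Theta+\log\log(1/\eta)\big)=O\big(R+\log\log(\kappa/\epsilon)\big)$$
rounds and gathers, and $O(1)$ labels.

In (a), the rest of the program has width $O(d)$, $O(\log^2d)$ rounds, and $O(\log^4d)$ gathers and labels in total. Lemma A.1 gives hidden dimension $O(d+\log^4d)=O(d)$ and the stated depth.

In (b), the rest has width $O(d^{1+\delta})$, $O(\log d)$ rounds, and $O(d^\delta\log d)$ gathers and labels. Taking $H=\lceil d^\delta\rceil$ gives the stated bounds. ∎

**Remark A.6.** With ReLU attention, everything before the division is exact. If the readout may take the ratio of two coordinates, the construction computes ridge regression *exactly* on every prefix of a normalized prompt, for any prescribed $0<\lambda\le1$. It then uses hidden dimension $O(d)$ and $O(\log^2d)$ heads and layers, independently of $\lambda$ and $n$.

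### A.4 Proof of Theorem 4.2

Fix a unit vector $u$. Consider the prompts with $x_1=xu$, $y_1=1$, $x_2=u/\sqrt2$ and all other tokens zero, where $x\in[\kappa^{-1/2},2^{-1/2}]$. They are normalized, and their first prefix is $\kappa$-conditioned. The output $f(x)$ at position $3$ must therefore satisfy
$$\Big|f(x)-\frac1{\sqrt2\,x}\Big|\le\epsilon.$$

**The output has few polynomial pieces.** Only three positions affect $f$. It is thus computed by $G=O_{D,H}(L+1)$ additions, multiplications and ReLU gates. Fix a branch for each ReLU gate, which can be done in at most $2^G$ ways. On the inputs consistent with that choice, $f$ is a polynomial of degree at most $3^L$, because each layer at most triples the degree.

Introduce one variable per gate. The consistent inputs are then the projection of a set defined by $O(G)$ equations and inequalities of degree at most two. By the Milnor–Thom bound in the form of Ben-Or (1983, Theorem 2), a subset of $\mathbb R^v$ defined by equations and $h$ inequalities, all of degree at most two, has at most $2\cdot3^{v+h-1}$ connected components. Projection does not increase this number. So the range of $x$ is covered by $P\le2^{O(G)}$ intervals, on each of which $f$ is a polynomial of degree at most $3^L$.

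**One piece is long.** The endpoints of the range have ratio $\sqrt{\kappa/2}\ge\kappa^{1/4}$. Some piece $[x_-,x_+]$ therefore satisfies
$$\theta:=\ln(x_+/x_-)\ge\frac{\ln\kappa}{4P}.$$
Let $p$ be the polynomial that agrees with $f$ there, and put $q(x)=1-\sqrt2\,xp(x)$. Then $q(0)=1$, $\deg q\le3^L+1$, and $|q|\le\epsilon$ on $[x_-,x_+]$. Chebyshev's bound on the growth of a polynomial outside an interval gives
$$1\le\epsilon\left(\frac{\sqrt{x_+}+\sqrt{x_-}}{\sqrt{x_+}-\sqrt{x_-}}\right)^{3^L+1}
=\epsilon\left(1+\frac2{\exp(\theta/2)-1}\right)^{3^L+1}
\le\epsilon\exp\Big(\frac{4(3^L+1)}\theta\Big).$$
Consequently,
$$\ln\kappa\cdot\ln(1/\epsilon)\le16P(3^L+1)\le2^{C(L+1)}$$
for a constant $C$ depending only on $D$ and $H$. Both logarithms exceed $1$, so $\ln(\kappa/\epsilon)\le2\ln\kappa\cdot\ln(1/\epsilon)$, which gives the final assertion. ∎
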